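# Counting Local Maxima Near the Ground State of a Spherical Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sellke constructed exponentially large trees of approximate ground states in spherical spin glasses. We ask how many approximate ground states can be exact local maxima. Consider a mixed $p$-spin model, with or without external field, which is not topologically trivial and has at least two interaction degrees $p\ge2$. Let $m$ be the total mass of its zero-temperature Parisi measure. We show that with high probability there are at least $\exp((m-o_\varepsilon(1))\varepsilon N)$ local maxima within $\varepsilon N$ of the ground state, all in different components of the superlevel set. This holds even under full replica symmetry breaking. We prove a matching upper bound for the number of all critical points, except in the borderline case of a marginal model with an overlap gap next to $1$. There we obtain the correct order in $\varepsilon$. The lower bound uses no second moment computation.

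## 1 Introduction

Let $g_{i_1,\dots,i_p}$ be independent standard Gaussians, let $\sum_p2^p\gamma_p^2<\infty$, and set
$$H(x)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^Ng_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}.$$
With $R(x,y)=\langle x,y\rangle/N$ and $\xi(t)=\sum_p\gamma_p^2t^p$, the covariance of $H$ is $N\xi(R(x,y))$. We study $H$ on the sphere $S_N\subset\mathbb R^N$ of radius $\sqrt N$.

The maximum of $H$ is given by the zero-temperature Parisi formula, which we state for any radius. For a mixture $\zeta$ and a continuous, positive, concave, non-increasing function $\chi$ on $[0,\delta]$, put
$$\mathcal C_\delta(\chi;\zeta)=\frac12\Big\{\zeta'(0)\chi(0)+\int_0^\delta\Big(\zeta''\chi+\frac1\chi\Big)\Big\},\qquad \mathcal Q_\delta(\zeta)=\inf_\chi\mathcal C_\delta(\chi;\zeta).$$
Define a measure $\nu$ on $[0,\delta)$ by $\nu([0,q])=\alpha(q)=-\chi'(q+)$, and let
$$G(q)=\zeta'(q)-\int_0^q\chi^{-2},\qquad g(q)=\int_q^\delta G,\qquad T=\{q\in[0,\delta]:g(q)=0\}.$$

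**Theorem 1.1** ([CS17, Theorems 1 and 2], after rescaling). *For the Hamiltonian with mixture $\zeta$, the maximum over the sphere of radius $\sqrt{\delta N}$, divided by $N$, tends to $\mathcal Q_\delta(\zeta)$ in probability and in mean. The minimizer $\chi$ exists and is unique. It is characterized by $G(\delta)=0$, $g\ge0$ and $\nu(T^c)=0$.*

From now on $\chi,\alpha,\nu,G,g,T$ belong to the minimizer for $\zeta=\xi$ and $\delta=1$. We write
$$\mathcal Q=\mathcal Q_1(\xi),\qquad m=\nu([0,1)),\qquad b=\chi(1),\qquad U(\varepsilon)=\{x\in S_N:H(x)\ge(\mathcal Q-\varepsilon)N\}.$$
Testing a constant $\chi$ shows that $m>0$ exactly when $\xi''(1)>\xi'(1)$. Under the reverse strict inequality, $H$ has only two critical points with high probability [BČNS22]. We assume $m>0$ throughout.

### 1.1 Main Results

Huang and Sellke [HS23a, Corollary 1.7] showed that $U(\varepsilon)$ contains the leaves of an ultrametric tree with exponentially large branching. These leaves need not be critical points. Indeed their result applies to $\xi(t)=t^2$, where $H$ has just two local maxima. Our first theorem gives exponentially many true local maxima, each enclosed by an energy barrier.

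Call $\xi$ **properly mixed** if at least two of $\gamma_2,\gamma_3,\dots$ are nonzero. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

**Theorem 1.2.** *Let $\xi$ be properly mixed with $\xi''(1)>\xi'(1)$, and fix $\theta>0$ and $M>1$. For every sufficiently small $\varepsilon>0$, w.h.p. there are at least $e^{(m-\theta)\varepsilon N}$ disjoint spherical caps in $S_N$ such that*
$$H\ge(\mathcal Q-\varepsilon)N\ \text{ at each center},\qquad H\le(\mathcal Q-M\varepsilon)N\ \text{ on each boundary}.$$

Our second theorem limits any further improvement. Call $\xi$ **marginal** if $b^2\xi''(1)=1$, and set
$$\overline m=\begin{cases}\dfrac{\xi'''(1)}{2\xi''(1)^{3/2}}&\text{if $\xi$ is marginal},\\[2mm] m&\text{otherwise.}\end{cases}$$
Lemma 2.1 shows $m\le\overline m<\infty$. Call $\xi$ **borderline** if $m<\overline m$. By the same lemma, this requires both that $\xi$ is marginal and that $1$ is isolated in $T$. In particular, models with full RSB near overlap $1$ are never borderline.

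**Theorem 1.3.** *Let $\xi''(1)>\xi'(1)$ and $\theta>0$. For every sufficiently small $\varepsilon>0$, w.h.p. $U(\varepsilon)$ contains at most $e^{(\overline m+\theta)\varepsilon N}$ critical points of $H$.*

Each cap in Theorem 1.2 contains a connected component of $U(\varepsilon)$, and each component contains a local maximum. This gives the following.

**Corollary 1.4.** *Let $\xi$ be properly mixed and not borderline, with $\xi''(1)>\xi'(1)$. Let $\mathcal N$ count the components of $U(\varepsilon)$, or its local maxima, or its critical points. For every $\theta>0$ and every sufficiently small $\varepsilon$, w.h.p.*
$$\Big|\frac1N\log\mathcal N-m\varepsilon\Big|\le\theta\varepsilon.$$

**Remark 1.5.** For $\xi(t)=t^2+t^4/16$ we have $\chi=(\xi'')^{-1/2}$ and $T=[0,1]$. There is no overlap gap, and the algorithm of [Sub21] reaches $U(\varepsilon)$ in polynomial time. Nevertheless $U(\varepsilon)$ has $\exp((6\cdot11^{-3/2}+o_\varepsilon(1))\varepsilon N)$ components.

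**Remark 1.6.** Two cases are left incomplete. For borderline models our constants do not match. Also, Theorem 1.2 omits $\xi(t)=\gamma_1^2t+\gamma_p^2t^p$. When $\gamma_1=0$, the critical points of that model are counted in [Sub17].

### 1.2 Previous Approaches to Counting Critical Points

The Kac–Rice formula gives the expected number of critical points at each energy [ABČ13, AB13]. This expectation can be exponentially large even above $\mathcal Q$, so it need not describe a typical sample. Subag [Sub17] showed by a second moment computation that it does for pure models near the ground state. Ben Arous, Subag and Zeitouni [BSZ20] matched the two moments on the exponential scale for mixtures close to pure. Belius and Schmidt [BS22] matched them for arbitrary mixtures without field, for local maxima with prescribed radial derivative but unrestricted energy. The truncated second moment of [HS23a] locates the ground state throughout the strictly 1RSB phase. See [Sub26] for a survey.

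Beyond 1RSB, Kent-Dobias and Kurchan [KK23] computed the typical count by the replica method. Their solution ties its slope at the ground state to the last Parisi parameter, as in Corollary 1.4. The rigorous results we know in this regime concern the overlaps of approximate maximizers [AC18, Sub18, HS23a] and their Hessians [Sel24]. We know of no earlier exponential lower bound on the number of local maxima in $U(\varepsilon)$, for small $\varepsilon$, under full RSB.

We borrow several tools. Uniform concentration on bands is due to Subag [Sub18], and we combine it with the orthogonal near-ground states of [HS23a]. The radial derivative at near-ground states was studied in [Sel24]. Resampling a little of the disorder to compare exact and approximate critical points appears in [HS23b]. Reading the density of states from the response to an independent perturbation is in the spirit of stochastic stability [RA05].

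## 2 Outline and Preliminaries

### 2.1 Proof Outline for Theorems 1.2 and 1.3

**Lowering a ground state.** Take a near-ground state $x$. Add to $H$ a polynomial which lowers $x$ by $\varepsilon N$ and lowers its surroundings by more. Then $x$ is enclosed by a barrier. We show that this operation multiplies the Kac–Rice density by about $e^{m\varepsilon N}$, so it must be exponentially many-to-one. Thus the deformed Hamiltonian has many enclosed points. A bounded-degree polynomial in $R(x,\cdot)$ would only yield an average of $\alpha$ in the exponent. To reach $m=\sup\alpha$ we write $x=v+z$, with $v$ an ancestor of $x$, and deform along $z$.

**Undoing the deformation.** The deformation is as large as the barriers it creates, so removing it could destroy them. We therefore perform it in $J$ small steps. After each step we switch to another of the enclosed points just obtained, chosen with $z$ nearly orthogonal to the earlier choices. The barriers and the entropy add up over the steps, while the total change to $H$ averages out.

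**Two scales.** For Theorem 1.3, we first bound the number of well-separated points in $U(\varepsilon)$ by adding an independent Hamiltonian of high degree. We then show that a small ball can hold many critical points only if some nearby point has correspondingly higher energy. The two estimates hold on a common range of scales.

### 2.2 Preliminaries on the Variational Problem

**Lemma 2.1.** *We have $b^2\xi''(1)\le1$ and $m\le\overline m<\infty$. If $1$ is not isolated in $T$, then $\xi$ is marginal and $m=\overline m$.*

*Proof.* Note that $g\ge0$, $g(1)=g'(1)=0$ and $g''=\chi^{-2}-\xi''$. This gives the first claim.

If $T$ accumulates at $1$, so do the zeros of $g''$, by Rolle's theorem. Then the concave function $\chi$ has the same value and left derivative at $1$ as $(\xi'')^{-1/2}$, which is the last claim.

If $1$ is isolated, $\alpha$ is constant near $1$, so $m<\infty$. If moreover $\xi$ is marginal and $m>\overline m$, then $g''<0$ just left of $1$. This contradicts $g\ge0$. ∎

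For $q\in[0,1)$ define
$$\xi_q(w)=\xi(q+w)-\xi(q)-\xi'(q)w,\qquad E(q)=\mathcal Q_q(\xi),\qquad B(q)=\mathcal Q_{1-q}(\xi_q),$$
with $E(0)=B(1)=0$. By the AM–GM inequality,
$$B(q)\ge\int_q^1\sqrt{\xi''}.\tag{2.1}$$

**Lemma 2.2.** *If $q\in T\cap[0,1)$, then $E(q)+B(q)=\mathcal Q$ and $\chi(q+\cdot)$ attains $B(q)$. If $q\in(0,1)\setminus T$ and $\alpha(q)>0$, then $E(q)+B(q)<\mathcal Q$.*

*Proof.* For $q>0$, the functional at $\chi$ is the sum of the two functionals at the restrictions of $\chi$ to $[0,q]$ and $[q,1]$. If $q\in T$ then $g(q)=G(q)=0$, and both restrictions satisfy the conditions of Theorem 1.1. If $0\in T$, then $g\ge0$ forces $\xi'(0)=0$, and the claim for $q=0$ is trivial.

Conversely, suppose the second restriction is optimal and $\alpha(q)>0$. The first condition of Theorem 1.1 gives $G(q)=0$. The atom at the left endpoint then gives $g(q)=0$. ∎

### 2.3 Preliminary Concentration Estimates

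Let $\mathsf s$ be the centered semicircle law of variance $\xi''(1)$. Put
$$\ell(x)=\frac{\langle\nabla H(x),x\rangle}N,\qquad \ell_0=\frac1b+b\,\xi''(1).$$
Since $b^2\xi''(1)\le1$,
$$\int\frac{\mathsf s(d\lambda)}{\ell_0-\lambda}=b.\tag{2.2}$$

**Lemma 2.3.** *There are a constant $C$ and a deterministic sequence $o_N\to0$ such that w.h.p. the following hold.*

1. *$\|\nabla^kH(y)\|_{\rm op}\le CN^{1-k/2}$ for $k\le4$ and $|y|^2\le1.1N$.*
2. *The maximum of $H/N$ on $\{|y|^2=qN\}$ is within $o_N$ of $\mathcal Q_q(\xi)$, for all $q\le1.1$.*
3. *For all $x\in S_N$, the spectral distribution of $\nabla^2H(x)$ is within $o_N$ of $\mathsf s$ in bounded Lipschitz distance.*
4. *For all $\varepsilon\le1$ and $x\in U(\varepsilon)$, we have $|\nabla H(x)-\ell_0x|\le(C\sqrt\varepsilon+o_N)\sqrt N$.*

We call such a Hamiltonian **regular**.

*Proof.* Part 1 is the standard derivative bound; see [HS23a, Proposition 2.12]. Part 2 follows from it and Theorem 1.1. At a fixed point, the tangential block of $\nabla^2H$ is a GOE matrix, whose spectral distribution has large deviations at speed $N^2$ [BG97]. A union bound over a net gives part 3.

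For part 4, extend $\chi$ affinely past $1$ and use it as a trial function. For $q$ near $1$ this gives
$$\mathcal Q_q(\xi)\le\mathcal Q+\tfrac12\ell_0(q-1)+C(q-1)^2.$$
So near $S_N$, the function
$$H(y)-\tfrac12\ell_0(|y|^2-N)-C(|y|^2-N)^2/N$$
is at most $(\mathcal Q+o_N)N$. Its Hessian is bounded and its value at $x$ is at least $(\mathcal Q-\varepsilon)N$. Hence its gradient at $x$ is $O(\sqrt{(\varepsilon+o_N)N})$. ∎

For $|v|^2=qN$, let
$$\mathrm{Band}(v)=\{z\perp v:|z|^2=(1-q)N\},$$
so that $v+z\in S_N$. For fixed $q$, a **band polynomial** is a finite sum
$$F_{v,z}(y)=N\sum_{p:\gamma_p\ne0}\ \sum_{j=2}^pc_{p,j}R(y,z)^jR(y,v)^{p-j}.$$
Its **profile** $f$ is defined by $F_{v,z}(v+z')=Nf(R(z,z'))$ for $z,z'\in\mathrm{Band}(v)$. Note that $f(0)=f'(0)=0$.

Adding $F_{v,z}$ to $H$ shifts the disorder vector $\mathbf g$ by a family $\mathbf F_{v,z}$ of symmetric tensors, with $|\mathbf F_{v,z}|^2=O(N)$. Set
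$$Y_{v,z}(H)=\langle\mathbf g,\mathbf F_{v,z}\rangle,\qquad y_F=\int_0^{1-q}f''(w)\chi(q+w)\,dw.$$
Then $\mathbb E[Y_{v,z}H(y)]=F_{v,z}(y)$. Applying Lemma 2.3(1) to each degree that occurs in $F$ shows that w.h.p. $Y_{v,z}$ is $O(N)$ and is $O(\sqrt N)$-Lipschitz in $(v,z)$.

Call a tuple **$\iota$-orthogonal** if its pairwise overlaps lie in $[-\iota,\iota]$.

**Lemma 2.4.**

(a) *For every $\theta>0$, all large $k$ and all small $\iota>0$, w.h.p. the following holds for every $q\le1$ and every $v$ with $|v|^2=qN$. The maximum of*
$$\frac1{kN}\sum_{i=1}^k\big(H(v+z_i)-H(v)\big)$$
*over $\iota$-orthogonal tuples in $\mathrm{Band}(v)$ is within $\theta$ of $B(q)$.*

(b) *Fix $q\in T\cap[0,1)$, a band polynomial $F$, and $\lambda>0$. W.h.p., every $v$ with $|v|^2=qN$ has some $z\in\mathrm{Band}(v)$ with*
$$H(v+z)-H(v)-\lambda Y_{v,z}\ge(B(q)-\lambda y_F-\lambda^2)N.$$

*Proof.* We follow [Sub18, Proposition 1]. Let $X(v,z)=H(v+z)-H(v)-\lambda Y_{v,z}$, with $\lambda=0$ in (a). For fixed $v$, the process $X(v,z)-\langle\nabla H(v),z\rangle$ is a spherical Hamiltonian on $v^\perp$. Its mixture is
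$$\zeta_\lambda=\xi_q-2\lambda f+\lambda^2\tilde f,$$
where $\tilde f$ is the mixture of $Y_{v,\cdot}$. This mixture has no linear term. By [HS23a, Corollary 1.7], such a model w.h.p. has $k$ near-ground states that are $\iota$-orthogonal.

The gradient term contributes $O(\sqrt{1/k+\iota})$ to the normalized average over a tuple. So the maximal normalized average of $X$ has mean $\mathcal Q_{1-q}(\zeta_\lambda)+O(\sqrt{1/k+\iota})+o(1)$.

Each such average has variance at most $C(1/k+\iota)/N$. By the Borell–TIS inequality, the maximum deviates from its mean by $\theta/3$ with probability at most $2\exp(-c\theta^2N/(1/k+\iota))$. For large $k$ and small $\iota$, this permits a union bound over a fine net of centers $v$. The Lipschitz bounds extend the estimate to all centers. This proves (a).

For (b), it remains to show $\mathcal Q_{1-q}(\zeta_\lambda)\ge B(q)-\lambda y_F$. The left side is convex in $\lambda\in\mathbb R$, being a limit of expected maxima. The trial function $\chi(q+\cdot)$ bounds it above by $B(q)-\lambda y_F+C\lambda^2$, with equality at $0$. So its derivative at $0$ is $-y_F$, and convexity gives the claim. ∎

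**Corollary 2.5.** *Suppose $T=\{0,1\}$ and let $t>0$. There are $\varepsilon_1>0$ and $K$ such that w.h.p. the following holds. If $A\subseteq U(\varepsilon_1)$ has pairwise overlaps at most $1/2$ and $y\in S_N$, then at most $K$ points $x\in A$ have $|R(x,y)|>t$.*

*Proof.* Otherwise Ramsey's theorem gives $k$ such points, with $k$ as large as we like, whose pairwise overlaps are nearly equal and for which $R(x,y)$ has a common sign. Their barycenter $v$ has $q=|v|^2/N\in[t^2,3/4]$. The vectors $x-v$ are close to an $\iota$-orthogonal tuple in $\mathrm{Band}(v)$.

By Lemmas 2.3 and 2.4(a), the average of $H/N$ over these points exceeds $E(q)+B(q)$ by at most an arbitrarily small error. By Lemma 2.2 and continuity, $E(q)+B(q)\le\mathcal Q-c(t)$ with $c(t)>0$. This is a contradiction for small $\varepsilon_1$. ∎

### 2.4 Preliminaries on the Kac–Rice Formula

Let $\Psi$ be a smooth section of a rank $n$ vector bundle over a compact $n$-manifold. Suppose $\Psi$ is affine in the disorder and each $\Psi(x)$ has a density $p_x$. Then almost surely all zeros are nondegenerate, and for measurable $\phi\ge0$,
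$$\mathbb E\sum_{x:\Psi(x)=0}\phi(H,x)=\int\mathbb E\big[\phi(H,x)\,|\det\nabla\Psi(x)|\ \big|\ \Psi(x)=0\big]\,p_x(0)\,dx.\tag{2.3}$$
See [AW09, Chapter 6] for bounded continuous weights. Both sides define finite measures in $(H,x)$, so the formula extends to universally measurable weights.

We write $\nabla_{\rm sp}H(x)=\nabla H(x)-\ell(x)x$ for the spherical gradient. The spherical Hessian is $\nabla^2H(x)|_{x^\perp}-\ell(x)I$.

## 3 Local Maxima via Deformation: Proof of Theorem 1.2

Fix degrees $2\le p<p+d$ with $\gamma_p\gamma_{p+d}\ne0$, and assume $\theta<\min(m,1)/10$. We choose a radius as follows.

- If $1$ is isolated in $T$, let $q=\max(T\setminus\{1\})$. This exists since $m>0$, and $\alpha=m$ on $[q,1)$.
- Otherwise $q\in T\cap[1/2,1)$ will be taken close to $1$.

Put $\delta=1-q$. In this section constants $C$ depend only on $\xi$.

### 3.1 The Deformation

Given $|v|^2=qN$ and $z\in\mathrm{Band}(v)$, let $x=v+z$. For $y\in\mathbb R^N$ abbreviate
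$$R=R(y,x),\qquad r=R(y,v),\qquad t=R(y,z)/\delta,$$
so that $R=r+\delta t$. If $q>0$, set
$$a=t^2(r/q)^{p-2},\qquad \beta=2-(p-2)\delta/q.$$
If $q=0$, set $a=t^p$ and $\beta=0$. In either case $|\beta|\le C$. For a large parameter $\Lambda$, define
$$F_{v,z}(y)=-Na\psi,\qquad \psi=1+\beta(1-tR^{d-1})+\Lambda\,\frac{1-R^d}\delta.$$
Only the degrees $p$ and $p+d$ occur, and $t^2$ divides every term. So $F$ is a band polynomial. Let $f$ be its profile. The next lemma is proved in Subsection 3.4.

**Lemma 3.1.** *There is $u_0=u_0(\xi)\in(0,1/8)$ such that the following hold for every $t_0\in(0,1/2)$ and every $\Lambda\ge\Lambda_0(\xi,t_0)$.*

1. *$F_{v,z}(x)=-N$. If $q>0$, then $F_{v,z}(y)\le0$ whenever $|y|\le\sqrt N$ and $r\ge0$.*
2. *$F_{v,z}(y)\le-(1+\Lambda u_0/4)N$ for $y\in S_N$ with $R=1-\delta u_0$.*
3. *$f(w)<f(\delta)$ for $t_0\delta\le w<\delta$. Moreover $f'(\delta)>0$ and $\int_0^\delta|f'|\le C\Lambda$.*
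4. *$|F_{v,z}(y)|\le C\Lambda t^2N$ for $y\in S_N$ with $|y-v|^2\le4\delta N$.*

With this $C\ge1$, choose parameters in the following order.

- Take $J\in\mathbb N$ and $t_1>0$ with $4C(1/J+t_1)\le u_0/8$, and put $t_0=t_1^2/2$.
- Take $\Lambda\ge\max(\Lambda_0,16M/u_0)$.
- Take $q$ with $C\Lambda(m-\alpha(q))\le\theta$.
- If $q=0$, now decrease $t_1$, keeping $t_0$ fixed, until $C\Lambda t_1^2\le\theta$.

Constants $C_*$ may depend on all of these. Finally take $0<\lambda\ll\iota\ll\vartheta\ll\varepsilon\ll1$, each small in terms of all larger parameters, and put $s=\varepsilon/J$.

Integration by parts and $f(\delta)=-1$ give
$$y_F-bf'(\delta)=\int_0^\delta f'(w)\alpha(q+w)\,dw\le-m+\theta.\tag{3.1}$$

### 3.2 Seeds and the Main Induction

For $q>0$, let $\mathcal V(H)$ be the set of $v$ that are the unique maximizer of $H$ on
$$\{y:|y|^2=qN,\ R(y,v)\ge0\}.$$
Distinct elements of $\mathcal V(H)$ have negative inner product, so
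$$|\mathcal V(H)|\le N+1.\tag{3.2}$$
For $q=0$ put $\mathcal V(H)=\{0\}$.

Let $h$ be a standard Gaussian vector in $\mathbb R^N$, independent of $H$. It serves to break near-ties, and we suppress it from the notation.

**Definition 1.** A pair $(v,z)$ is a **seed** for $H$ if $H$ is regular, $|h|\le2\sqrt N$, and:

- (a) $v\in\mathcal V(H)$, and $z$ maximizes $H(v+\cdot)+\iota\langle h,\cdot\rangle$ on $\mathrm{Band}(v)$;
- (b) $H(v+z)\ge(\mathcal Q-5\iota)N$;
- (c) $Y_{v,z}(H)\le(y_F+\theta)N$.

For $0\le j\le J$, let $\mathcal Z_j(H,v)$ be the set of $z$ such that $(v,z)$ is a seed for $H-jsF_{v,z}$.

By Lemma 3.1(1) and $F_{v,z}(v)=0$, the set $\mathcal Z_j(H,v)$ is empty unless $v\in\mathcal V(H)$.

Let $\mathcal T$ be any event for $H$ whose probability is bounded below along a subsequence, to which we restrict. We may assume that $\mathcal T$ lies inside the high probability events of Section 2 used below. Let $\mathcal T_j$ be the set of pairs $(H,v)$ that admit a representation
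$$H=H_0+s\sum_{i=1}^jF_{v,z_i},\qquad H_0\in\mathcal T,\tag{3.3}$$
with $(z_i)$ a $t_1\delta$-orthogonal tuple in $\mathrm{Band}(v)$. This set is analytic, hence universally measurable. Define
$$n_j=\mathbb E\sum_{v\in\mathcal V(H)}\mathbb 1\{(H,v)\in\mathcal T_j\}\,|\mathcal Z_j(H,v)|.$$
The theorem follows from the next two propositions, which hold for large $N$.

**Proposition 3.2.** *We have $n_0\ge e^{-2\vartheta^2N}$.*

**Proposition 3.3.** *For $0\le j<J$, we have $n_{j+1}\ge e^{(m-4\theta)sN}(n_j-jC_*N)$.*

We first record the geometry of the sets $\mathcal Z_j$.

**Lemma 3.4.** *Let $j\ge1$ and $(H,v)\in\mathcal T_j$. Distinct $z,z'\in\mathcal Z_j(H,v)$ satisfy $R(z,z')<t_0\delta$. For each $y\in\mathrm{Band}(v)$, at most $C_*$ elements $z\in\mathcal Z_j(H,v)$ satisfy $|R(z,y)|>t_1\delta$.*

*Proof.* Write $\widehat H=H(v+\cdot)+\iota\langle h,\cdot\rangle$ and $w=R(z,z')$. Condition (a) gives
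$$\widehat H(z)-jsNf(\delta)\ge\widehat H(z')-jsNf(w),$$
and the same with $z,z'$ exchanged. Adding yields $f(w)\ge f(\delta)$. So $w<t_0\delta$ by Lemma 3.1(3).

Let $q>0$, and suppose $n$ elements have $R(z,y)>t_1\delta$. Bounding the norm of their average from both sides gives $t_1^2\le1/n+t_0$. So $n\le2/t_1^2$. The same holds for $-y$.

If $q=0$, every $z\in\mathcal Z_j(H,v)$ has $H_0(z)\ge(\mathcal Q-C_*\varepsilon)N$, with $H_0$ as in (3.3). Apply Corollary 2.5 to $H_0$. ∎

*Proof of Theorem 1.2.* Since $\vartheta\ll\varepsilon$, the two propositions show that $n_1$ is exponentially large, and then that $n_J\ge e^{(m-5\theta)\varepsilon N}$. By (3.2), there are $h$ and $(H,v)\in\mathcal T_J$ with
$$|\mathcal Z_J(H,v)|\ge e^{(m-6\theta)\varepsilon N}.$$
Fix a representation (3.3). Discard the boundedly many $z$ with $|R(z,z_i)|>t_1\delta$ for some $i$. For each remaining $z$ we have
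$$H_0=H^z+\varepsilon F_{v,z}-\frac\varepsilon J\sum_{i=1}^JF_{v,z_i},$$
where $(v,z)$ is a seed for $H^z$. Consider the cap
$$\{y\in S_N:R(y,v+z)\ge1-\delta u_0\}.$$
Its radius is $\sqrt{2u_0\delta N}<\frac12\sqrt{\delta N}$. The centers are at least $\sqrt{\delta N}$ apart, so these caps are disjoint.

At the center, $F_{v,z_i}(v+z)\le\theta N$. This follows from Lemma 3.1(1) if $q>0$ and from Lemma 3.1(4) if $q=0$. Hence
$$H_0(v+z)\ge(\mathcal Q-(1+2\theta)\varepsilon)N.$$

Now let $y$ lie on the boundary of the cap. Then $|y-v|^2\le4\delta N$. The Gram matrix of the unit vectors $z_i/|z_i|$ has norm at most $1+Jt_1$, so
$$\frac1J\sum_{i=1}^J\big(R(y,z_i)/\delta\big)^2\le4(1/J+t_1).$$
Regularity of $H^z$ and parts 2 and 4 of Lemma 3.1 give
$$\frac{H_0(y)}N\le\mathcal Q+o_N-\varepsilon\Big(1+\frac{\Lambda u_0}4\Big)+\varepsilon\frac{\Lambda u_0}8\le\mathcal Q-2M\varepsilon.$$

Thus some $H_0\in\mathcal T$ has $e^{(m-7\theta)\varepsilon N}$ disjoint caps with these two properties. It follows that the event that no such caps exist cannot serve as $\mathcal T$, so its probability tends to $0$. Renaming $(1+2\theta)\varepsilon$ and adjusting $\theta$ completes the proof. ∎

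### 3.3 Finding and Multiplying Seeds

*Proof of Proposition 3.2.* Let $H\in\mathcal T$, and let $v$ maximize $H$ on the sphere of radius $\sqrt{qN}$. This maximizer is almost surely unique, up to sign when $\xi$ is even [KP90, Lemma 2.6]. So $v\in\mathcal V(H)$.

Choose $z_0$ measurably as in Lemma 2.4(b). By Lemma 2.2,
$$H(v+z_0)-\lambda Y_{v,z_0}\ge(\mathcal Q-\lambda y_F-2\lambda^2)N.$$
Since $H(v+z_0)\le(\mathcal Q+o_N)N$ and $|Y_{v,z_0}|\le C_*N$, this implies
$$Y_{v,z_0}\le(y_F+3\lambda)N,\qquad H(v+z_0)\ge(\mathcal Q-C_*\lambda)N.$$

Consider the law $\mathbb P'$ under which $h=\vartheta z_0+h'$, with $h'$ an independent standard Gaussian. Let $z$ be the maximizer in condition (a). When $|h|\le2\sqrt N$, comparison with $z_0$ gives (b). It also gives
$$\vartheta\langle z_0,z_0-z\rangle\le\langle h',z-z_0\rangle+C_*\lambda N/\iota.\tag{3.4}$$

The Hamiltonians $H\pm\sqrt\iota\langle h',\cdot\rangle$ have mixture $\xi(t)+\iota t$. The trial function $\chi$ bounds their limiting ground state energy by $\mathcal Q+\iota\chi(0)/2$. Therefore w.h.p. $|\langle h',x\rangle|\le C\sqrt\iota N$ for all $x\in U(5\iota)$.

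Both $v+z$ and $v+z_0$ lie in this set, so (3.4) yields $|z-z_0|^2\le C\sqrt\iota N/\vartheta$. Condition (c) follows from the Lipschitz bound on $Y$.

So under $\mathbb P'$, the event that $H\in\mathcal T$ and $H$ has a seed has probability bounded below. The density of $\mathbb P'$ with respect to the original law has second moment at most $e^{\vartheta^2N}$. Cauchy–Schwarz finishes the proof. ∎

*Proof of Proposition 3.3.* Condition on $h$. Call $(v,z)$ a **critical pair** if

- $v$ is critical for $H$ on the sphere of radius $\sqrt{qN}$, and
- $z$ is critical for $H(v+\cdot)+\iota\langle h,\cdot\rangle$ on $\mathrm{Band}(v)$.

If $q=0$, omit the first condition and everything below that concerns it.

*Step 1: a change of variables.* The two gradients form a section over the manifold of pairs. It is nondegenerate, because in each direction orthogonal to $v$ and $z$ the two gradients have covariance
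$$\begin{pmatrix}\xi'(q)&\xi'(q)\\ \xi'(q)&\xi'(1)\end{pmatrix},$$
and the one remaining coordinate is independent of these, with variance $\xi'(q)$. The first gradient does not depend on $z$, so the Jacobian is block triangular. Up to a constant, its absolute determinant is $D=D_1D_2$, the product of the absolute determinants of the two Riemannian Hessians.

Both gradients of $F_{v,z}$ vanish at $(v,z)$. Hence translation by $sF_{v,z}$ preserves the affine space on which (2.3) conditions. The Cameron–Martin formula on that space gives
$$\mathbb E\sum\phi(H,v,z)\ge\mathbb E\sum\phi(H+sF_{v,z},v,z)\,\mathcal W,\tag{3.5}$$
$$\mathcal W=\exp\Big(-sY_{v,z}(H)-\frac{s^2}2|\mathbf F_{v,z}|^2\Big)\frac{D(H+sF_{v,z})}{D(H)}.$$
Both sums run over the critical pairs of $H$.

Take $\phi=\mathbb 1\{(H,v)\in\mathcal T_{j+1},\ z\in\mathcal Z_{j+1}(H,v)\}$. After averaging over $h$, the left side of (3.5) is $n_{j+1}$. Suppose $(H,v)\in\mathcal T_j$ has the representation (3.3), and let $z\in\mathcal Z_j(H,v)$. Then $(v,z)$ is a critical pair of $H$. Moreover $\phi(H+sF_{v,z},v,z)=1$ provided $|R(z,z_i)|\le t_1\delta$ for all $i\le j$. By Lemma 3.4 and (3.2), this excludes at most $jC_*N$ pairs.

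*Step 2: the weight.* It remains to show $\mathcal W\ge e^{(m-4\theta)sN}$ for $z\in\mathcal Z_j(H,v)$. Write $H=H^z+jsF_{v,z}$. By (c), the exponential factor is at least
$$\exp\big(-sN(y_F+\theta+C_*\varepsilon)\big).$$

Both $H$ and $F_{v,z}$ have a local maximum at $v$ on its sphere. Their Hessians there are negative semidefinite, so adding $sF_{v,z}$ does not decrease $D_1$.

For $D_2$, let $\lambda_i\ge0$ be the eigenvalues of minus the Riemannian Hessian of $H^z(v+\cdot)+\iota\langle h,\cdot\rangle$ at its maximizer $z$. This matrix is
$$\frac{\langle\nabla H^z(v+z)+\iota h,z\rangle}{\delta N}\,I-\nabla^2H^z(v+z)\big|_{\{v,z\}^\perp}.$$
By (b) and Lemma 2.3(3,4), the empirical law of the $\lambda_i$ is within $C_*\sqrt\iota$ of $\mathsf s$ shifted by $\ell_0$.

Put $\eta=f'(\delta)>0$. Each addition of $sF_{v,z}$ raises every eigenvalue by exactly $s\eta$. Since $js\eta\le\sqrt\varepsilon$, we obtain
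$$\frac1N\log\frac{D_2(H+sF_{v,z})}{D_2(H)}\ge\frac1N\sum_i\log\Big(1+\frac{s\eta}{\lambda_i+\sqrt\varepsilon}\Big)\ge s(\eta b-\theta).$$
The last step uses (2.2), monotone convergence as $\varepsilon\downarrow0$, and $\iota\ll\varepsilon$.

Multiplying the three bounds and applying (3.1) gives the claim. ∎

### 3.4 Deferred Proof

*Proof of Lemma 3.1.* Put $u=(1-R)/\delta$ and $u'=(1-R^d)/\delta$. Then $u\le u'\le du$ for $R\in[0,1]$.

(1) At $y=x$ we have $a=\psi=1$. For $|y|\le\sqrt N$,
$$|t-R|=\frac{|\langle y-Rx,z\rangle|}{\delta N}\le\sqrt{(1-R^2)/\delta}\le\sqrt{2u'}.$$
Hence $|1-tR^{d-1}|\le u'+\sqrt{2u'}$, and $\psi\ge0$ for large $\Lambda$. If $q>0$ and $r\ge0$, then also $a\ge0$.

(2) For $y\in S_N$ write $t=1+\tau$. Then $|\tau|\le\sqrt{2u}$ and $r=q-\delta(u+\tau)$. In particular $\tau=-u$ when $q=0$. For $u\le u_0$ small,
$$a=1+\beta\tau+O(u)\ge\tfrac12,\qquad \psi=1-\beta\tau+O(u)+\Lambda u'.$$
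The terms linear in $\tau$ cancel in the product. So $a\psi\ge1-Cu+\Lambda u/2\ge1+\Lambda u/4$.

(3) Let $y\in v+\mathrm{Band}(v)$ with $t\in[0,1]$. Then $r=q$, $u=1-t$ and $w=\delta t$. We have $a\ge t^p$ and $\psi\ge1+(\Lambda-C)(1-t)$. For $t\ge t_0$ and large $\Lambda$,
$$-f(\delta t)=a\psi\ge1+\big(t_0^p(\Lambda-C)-p\big)(1-t)\ge2-t.$$
This gives the first two claims. The third holds because $|\frac d{dt}(a\psi)|\le C\Lambda$.

(4) Here $|t|\le2$ and $|y-x|^2\le9\delta N$. So $u'\le5d$, $|a|\le Ct^2$ and $|\psi|\le C\Lambda$. ∎

## 4 Counting at Two Scales: Proof of Theorem 1.3

In this section $o(\varepsilon)$ denotes a quantity that does not depend on $N$ and whose ratio to $\varepsilon$ vanishes as $\varepsilon\downarrow0$. We write $\mathsf B(x,r)$ for the closed Euclidean ball of radius $r\sqrt N$.

### 4.1 Reduction to a Smoothed Count

Let $\Omega(\ell)=\int\log|\ell-\lambda|\,\mathsf s(d\lambda)$. The explicit formula for this integral gives
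$$\Omega(\ell)\le\frac12\log\xi''(1)-\frac12+\frac{\ell^2}{4\xi''(1)},\tag{4.1}$$
with equality exactly when $|\ell|\le2\sqrt{\xi''(1)}$. The function $\Omega$ is $C^1$, and it is concave to the right of this interval.

Take $\sigma>0$ sufficiently small in terms of $\varepsilon$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma I_{N-1})$. With $dx$ the surface measure, define the random measure
$$\pi(dx)=\mathbb 1\{x\in U(\varepsilon)\}\,e^{N\Omega(\ell(x))}\,\varphi_\sigma(\nabla_{\rm sp}H(x))\,dx.$$

**Proposition 4.1.** *W.h.p., for every $\varepsilon_1\in[0,2\varepsilon]$, every $\varepsilon^{0.12}\sqrt N$-separated set $A\subseteq U(\varepsilon_1)$ satisfies*
$$\frac1N\log|A|\le m\varepsilon_1+o(\varepsilon).$$

**Proposition 4.2.** *W.h.p., for every $x\in U(\varepsilon)$ and $r\le\varepsilon^{0.11}$ there is $y\in S_N\cap\mathsf B(x,2r)$ with*
$$\frac{H(y)}N\ge\mathcal Q-\varepsilon+\frac{\log_+\pi(\mathsf B(x,r))}{\overline mN}-o(\varepsilon).$$

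*Proof of Theorem 1.3.* We first bound the mass of $\pi$. Let $r_j=5^j\varepsilon^{0.12}$, and let $J$ be the largest index with $r_J\le\varepsilon^{0.11}$. Then $J\to\infty$ as $\varepsilon\downarrow0$. The numbers
$$h_j(x)=\frac1N\log_+\pi(\mathsf B(x,r_j))$$
increase with $j$. By Proposition 4.2 and Lemma 2.3(2), they are at most $\overline m\varepsilon+o(\varepsilon)$.

Partition $U(\varepsilon)$ into boundedly many sets, on each of which every $h_j(x)$ is within $\varepsilon^2$ of a constant $h_j$. Let $U'$ be the set of largest $\pi$-measure. Choose $j<J$ with $h_{j+1}-h_j\le C\varepsilon/J$. Let $A$ be a maximal $r_{j+1}\sqrt N$-separated subset of $U'$. Then
$$\pi(U')\le|A|\,e^{N(h_j+o(\varepsilon))}.$$

Apply Proposition 4.2 with radius $r_j$ at each point of $A$. The resulting points are $r_j\sqrt N$-separated and lie in $U(\varepsilon-h_j/\overline m+o(\varepsilon))$. Proposition 4.1 and $m\le\overline m$ now give
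$$\frac1N\log\pi(S_N)\le m\Big(\varepsilon-\frac{h_j}{\overline m}\Big)+h_j+o(\varepsilon)\le\overline m\varepsilon+o(\varepsilon).$$

To pass to critical points, let $H'$ be an independent copy of $H$. Put $\sigma'=\sigma/\xi'(1)$ and
$$\widetilde H=\frac{H+\sqrt{\sigma'}H'}{\sqrt{1+\sigma'}},$$
which has the law of $H$. Suppose $H$ and $H'$ are regular. Then every $x\in S_N$ with $\widetilde H(x)\ge(\mathcal Q-\varepsilon+\varepsilon^2)N$ lies in $U(\varepsilon)$. Also, by Lemma 2.3(1,3), the spherical Hessian of $H+\sqrt{\sigma'}H'$ at $x$ has absolute determinant at most $e^{N(\Omega(\ell(x))+\varepsilon^2)}$.

Apply (2.3) to $H'$, conditionally on a regular $H$ and with the indicator that $H'$ is regular in the weight. It bounds the expected number of critical points of $\widetilde H$ above this level, on that event, by $e^{\varepsilon^2N}\pi(S_N)$. Markov's inequality completes the proof. ∎

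### 4.2 Well-Separated Points

*Proof of Proposition 4.1.* Let $\Sigma=\frac1N\log|A|$. By deleting points, it suffices to treat $\Sigma\le3m\varepsilon$. Let $P$ be an odd integer with $P\asymp\varepsilon^{-0.245}$, and set
$$\kappa=\sqrt{2\Sigma},\qquad \tau=2\Sigma/m^2,\qquad s=\tau P.$$
Let $H'$ be an independent Hamiltonian with mixture $t^P$. All expectations below are conditional on $H$, which we take to be regular.

*Step 1: an upper bound.* Integration by parts gives $\int_0^1P(P-1)t^{P-2}\chi(t)\,dt\le Pb+m$. Use $\chi$ as a trial function for $\xi+\tau t^P$. W.h.p. over $H$, uniformly in our range of $\tau$,
$$\frac1N\mathbb E\max_{S_N}(H+\sqrt\tau H')\le\mathcal Q+\frac{sb}2+\frac\Sigma m+\varepsilon^2.\tag{4.2}$$

*Step 2: planting.* Draw $x$ uniformly from $A$, and let $H''=H'+\kappa NR(x,\cdot)^P$. The law of $H''$ has density
$$|A|^{-1}\sum_{y\in A}e^{\kappa H''(y)-\kappa^2N/2}$$
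with respect to that of $H'$. Under planting, the term $y=x$ equals $e^{\kappa H'(x)}$. The other terms have total mean at most $e^{\omega\kappa^2N}$, where $\omega=(1-\varepsilon^{0.24}/2)^P$ tends to $0$ with $\varepsilon$. So the relative entropy is at most $\omega\kappa^2N+O(\sqrt N)$.

The maximum in (4.2) is $\sqrt{\tau N}$-Lipschitz in the disorder of $H'$. By Talagrand's Gaussian transport inequality $W_2^2\le2\,\mathrm{KL}$, replacing $H'$ by $H''$ changes the left side of (4.2) by $o(\varepsilon)$.

*Step 3: a test point.* By Lemma 2.3(4), we may take $\ell'=\ell_0+C\sqrt\varepsilon\ge\ell(x)$. Let $\phi$ be a bounded continuous function equal to $(\ell'-\lambda)^{-1}$ on the support of $\mathsf s$. By (2.2) and the square-root edge of the semicircle,
$$\int\phi\,d\mathsf s=b-O(\varepsilon^{1/4}),\qquad \rho:=s\int\phi^2d\mathsf s=O(s\varepsilon^{-1/4}).$$

Write $W=\nabla^2H(x)|_{x^\perp}$ and $\nabla_{\rm sp}H'(x)=\sqrt P\,\mathsf g$, where $\mathsf g$ is standard Gaussian in $x^\perp$. Set
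$$u=\sqrt s\,\phi(W)\mathsf g,\qquad y=\sqrt{1-|u|^2/N}\,x+u,$$
taking $y=x$ on the negligible event $|u|^2>N$. The quantity $|u|^2/N$ concentrates at $\rho$.

Expand $H(y)$ to fourth order in $u$. The odd terms have mean zero, so
$$\frac{\mathbb EH(y)}N\ge\mathcal Q-\varepsilon_1-\frac{\mathbb E\langle u,(\ell'-W)u\rangle}{2N}-C\rho^2-o(1)=\mathcal Q-\varepsilon_1-\frac s2\int\phi\,d\mathsf s-C\rho^2-o(1).$$
Gaussian regression gives $\mathbb E[H'(y)\mid x,\mathsf g]=R(x,y)^{P-1}\sqrt P\langle\mathsf g,u\rangle$. Hence
$$\frac{\sqrt\tau\,\mathbb EH''(y)}N\ge(1-P\rho)\Big(s\int\phi\,d\mathsf s+\frac{2\Sigma}m\Big)-o(1).$$

By our choice of $P$, each of $\rho^2$, $s\varepsilon^{1/4}$ and $sP\rho$ is $O(\varepsilon^{1.005})$. Adding the last two displays and comparing with (4.2) gives
$$\mathcal Q-\varepsilon_1+\frac{sb}2+\frac{2\Sigma}m\le\mathcal Q+\frac{sb}2+\frac\Sigma m+o(\varepsilon),$$
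which is the claim. ∎

### 4.3 Tuples with Equal Overlaps

For $\delta\in(0,1/2]$ write
$$V=\xi_{1-\delta}(\delta),\qquad \Delta=\xi'(1)-\xi'(1-\delta),\qquad a=(\Delta+\sigma)/\delta.$$
For real $\ell,e,\mu,c$ define
$$\Theta(\mu,c)=\frac12-\frac12\log a+\Omega(\ell)-\mu e-c\ell+\frac12\Big\{\mu^2V+2\mu c\Delta+c^2\big(a+\xi''(1)\big)\Big\}.$$
Let $\mathsf S(\delta,\ell,e)$ be the set of $(x_1,\dots,x_k)\in S_N^k$, with barycenter $\bar x$, such that
$$|R(x_i,x_j)-1+\delta|\le\iota\ \ (i\ne j),\qquad|\ell(x_i)-\ell|\le\iota,\qquad\Big|\frac1{kN}\sum_i\big(H(x_i)-H(\bar x)\big)-e\Big|\le\iota.$$

**Lemma 4.3.** *Uniformly for $(\delta,\ell,e,\mu,c)$ in compact subsets of $(0,1/2]\times\mathbb R^4$,*
$$\limsup_{k\to\infty}\ \limsup_{\iota\downarrow0}\ \limsup_{N\to\infty}\frac1{kN}\log\mathbb E\,\pi^{\otimes k}(\mathsf S(\delta,\ell,e))\le\Theta(\mu,c).$$

*Proof.* We omit factors whose contribution vanishes in these limits. The Gram matrix $\delta I+(1-\delta)\mathbf 1\mathbf 1^\top$ has determinant at most $k\delta^{k-1}$. So the tuples with the prescribed overlaps have volume at most $(2\pi\mathrm e\delta)^{kN/2}$.

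Fix such a tuple. Let $z_i=x_i-\bar x$ and
$$L=\sum_i\Big\{\mu\big(H(x_i)-H(\bar x)\big)+\frac c\delta\langle\nabla H(x_i),z_i\rangle\Big\}.$$
Split $\nabla_{\rm sp}H(x_i)=\mathsf g_i^\parallel+\mathsf g_i^\perp$ along the span of the tuple and its orthogonal complement. On $\mathsf S$,
$$L=kN(\mu e+c\ell)+\frac c\delta\sum_i\langle\mathsf g_i^\parallel,z_i\rangle$$
up to a negligible error. Completing the square and using $|z_i|^2\approx\delta N$ gives
$$\mathbb 1_{\mathsf S}\prod_ie^{-|\mathsf g_i^\parallel|^2/2\sigma}\le\exp\Big(L-kN(\mu e+c\ell)+kN\frac{c^2\sigma}{2\delta}\Big).$$

The vectors $\mathsf g_i^\perp$ are independent of $L$. In each of their $N-k$ coordinates they have covariance close to $\Delta I+\xi'(1-\delta)\mathbf 1\mathbf 1^\top$. So the remaining part of $\prod_i\varphi_\sigma(\nabla_{\rm sp}H(x_i))$ has mean at most $(2\pi(\Delta+\sigma))^{-kN/2}$.

Finally $\sum_iz_i=0$, so the term $\langle\nabla H(\bar x),\cdot\rangle$ cancels from $L$. What remains is a functional of the band Hamiltonian at $\bar x$, whose mixture is close to $\xi_{1-\delta}$. This mixture vanishes to second order at $0$, and $R(z_i,z_j)=O(1/k)$ for $i\ne j$. Thus the cross covariances are negligible, and
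$$\frac{\operatorname{Var}L}{kN}\to\mu^2V+2\mu c\Delta+c^2\big(\Delta/\delta+\xi''(1)\big).$$
Multiplying these estimates and the factor $e^{kN\Omega(\ell)}$ proves the lemma. ∎

**Lemma 4.4.** *Let $0<\delta\le3\varepsilon^{0.22}$ and $|\ell-\ell_0|\le C\sqrt\varepsilon$. There are $\mu,c$, bounded in terms of $\xi$, with*
$$\Theta(\mu,c)\le(\overline m+C\delta)\Big(\int_{1-\delta}^1\sqrt{\xi''}-e\Big)_++C\varepsilon^{1.1}.$$

*Proof.* Abbreviate $\xi''_1=\xi''(1)$, and note that $a\ge\xi''_1-C\delta$.

*The choice $\mu=0$.* With $c=\ell/(a+\xi''_1)$ we get
$$\Theta=\frac12-\frac12\log a+\Omega(\ell)-\frac{\ell^2}{2(a+\xi''_1)}.$$
Suppose $a\ge\xi''_1$. As $\Omega'(\ell)/\ell$ is non-increasing for $\ell>0$, the maximum over $\ell$ is attained at $\ell=\sqrt a+\xi''_1/\sqrt a$, where $\Theta=0$.

Suppose $a<\xi''_1$. Then (4.1) gives $\Theta\le\frac12\log(\xi''_1/a)\le C\delta$. This settles all $\delta\le\varepsilon^2$. If $\xi$ is not marginal, then $\ell_0>2\sqrt{\xi''_1}$. So (4.1) is strict by a fixed amount, which absorbs $C\delta$.

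*The marginal case with $\delta>\varepsilon^2$.* Since $\sigma$ is small, we may replace $a$ by $\Delta/\delta\le\xi''_1=b^{-2}$, at a cost of $\varepsilon^2$. Define $\mu$ by
$$ab(b+\mu\delta)=1.$$
Taylor expansion gives $\mu=\overline m+O(\delta)>0$. Hence $\chi_\mu(t)=b+\mu(1-t)$ differs from $\xi''(t)^{-1/2}$ by $O(\delta^2)$ on $[1-\delta,1]$. It follows that
$$\mathcal I:=\frac12\int_{1-\delta}^1\Big(\xi''\chi_\mu+\frac1{\chi_\mu}\Big)=\int_{1-\delta}^1\sqrt{\xi''}+O(\delta^5).$$
Direct integration also gives
$$2\mu\mathcal I=\mu b\Delta+\mu^2V+\log(1+\mu\delta/b).$$

Let $\omega=(\ell_0-\ell)_+$, where now $\ell_0=2/b$. Using (4.1) for $\ell\le\ell_0$ and concavity for $\ell\ge\ell_0$,
$$\Omega(\ell)-b\ell\le-\log b-\frac32+\frac{b^2\omega^2}4.$$
Substituting this and the definition of $\mu$ gives
$$\Theta(\mu,b)\le\mu(\mathcal I-e)+\frac{b^2\omega^2}4,\qquad\partial_c\Theta(\mu,b)=\ell_0-\ell,\qquad\partial_c^2\Theta\le\frac2{b^2}.$$
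Therefore $\Theta(\mu,b-b^2\omega/2)\le\mu(\mathcal I-e)$. Since $\delta^5\le C\varepsilon^{1.1}$, the lemma follows. ∎

*Proof of Proposition 4.2.* Given $\sigma$, we choose $\delta_0$ small, then $k$ large, then $\iota$ small. Assume $H$ is regular.

The density of $\pi$ is at most $(C/\sqrt\sigma)^N$. So for small $\delta_0$ and any $k\ge2$, the $k$-tuples whose overlaps all exceed $1-2\delta_0$ have total $\pi^{\otimes k}$-mass at most $1$.

Fix an $\iota$-net of the triples $(\delta,\ell,e)$ with $\delta_0\le\delta\le3\varepsilon^{0.22}$, $|\ell-\ell_0|\le C\sqrt\varepsilon$ and $|e|\le C$. By Lemmas 4.3 and 4.4 and Markov's inequality, w.h.p. every triple in the net satisfies
$$\frac1{kN}\log\pi^{\otimes k}(\mathsf S(\delta,\ell,e))\le(\overline m+C\delta)\Big(\int_{1-\delta}^1\sqrt{\xi''}-e\Big)_++C\varepsilon^{1.1}.\tag{4.3}$$

Now fix $x$ and $r$, and put $h=\frac1N\log_+\pi(\mathsf B(x,r))$. If $h\le2C\varepsilon^{1.1}$, take $y=x$.

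Otherwise, sample points independently from $\pi$ conditioned on $\mathsf B(x,r)$. Color points by their discretized radial derivative, and pairs by their discretized overlap. By Ramsey's theorem, a bounded number of samples always contains $k$ points on which both colors are constant. By exchangeability, the first $k$ samples have this property with probability bounded below independently of $N$.

Tuples with all overlaps above $1-2\delta_0$ have probability at most $e^{-khN}$. So for some triple in the net, $\mathsf S(\delta,\ell,e)\cap\mathsf B(x,r)^k$ has mass at least a constant times $e^{khN}$. By (4.3),
$$\int_{1-\delta}^1\sqrt{\xi''}-e\ge\frac h{\overline m+C\delta}-o(\varepsilon).$$

Choose a tuple from this set with all its points in $U(\varepsilon)$. Its barycenter satisfies
$$\bar x\in\mathsf B(x,r),\qquad1-|\bar x|^2/N\le r^2,\qquad H(\bar x)\ge(\mathcal Q-\varepsilon-e-\iota)N.$$
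Moreover $|\bar x|^2/N=1-\delta+O(1/k+\iota)$. By Lemma 2.4(a) and (2.1), some $y\in\bar x+\mathrm{Band}(\bar x)\subseteq\mathsf B(x,2r)$ has
$$\frac{H(y)}N\ge\mathcal Q-\varepsilon+\frac h{\overline m+C\delta}-o(\varepsilon).$$
As $H(y)\le(\mathcal Q+o_N)N$, this forces $h=O(\varepsilon)$. Replacing $\overline m+C\delta$ by $\overline m$ therefore costs only $o(\varepsilon)$. ∎
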